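# THE BIAS OF SAMPLE SMOOTHING ESTIMATORS BY REPEATED DIVISION

Claude

*Autonomous unpublished manuscript*

**0. Summary.** We give a short real-variable proof of the Terrell–Scott theorem on the asymptotic bias and variance of a kernel density estimator whose bandwidth varies with the observation. A single identity, applied $p$ times, reduces the bias of an order-$p$ kernel to the usual consistency argument, which also gives the variance.

The theorem assumes $p$ derivatives and a monotonicity condition. We make two further requirements explicit. The Taylor expansion of the rescaled bandwidth must be uniform in the sample size, which is automatic for a bandwidth of fixed shape when $p\ge2$. Distant observations must also contribute negligibly to the bias, as they do when $|z|^{p+1}K(z)\to0$. Examples show that the theorem is false if either requirement is simply omitted.

*Key words and phrases.* Kernel estimators, variable bandwidth, bias expansion, Lagrange inversion.

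**1. Introduction.** Given an i.i.d. sample $x_1,\dots,x_n$ from a univariate density $f$, and a positive measurable function $h=h_n$, the *sample smoothing estimator* is

$$\hat f(y)=\frac1n\sum_{i=1}^n\frac1{h(x_i)}K\left(\frac{x_i-y}{h(x_i)}\right).\tag{1.1}$$

Terrell and Scott (1992, Theorem 2) found that, for a kernel of order $p$, its asymptotic variance and squared bias are

$$\frac{f(y)\int K^2}{nh(y)}\qquad\text{and}\qquad\left[\frac1{p!}\,(h^pf)^{(p)}(y)\right]^2.\tag{1.2}$$

This result explains the square root law of Abramson (1982), since $h\propto f^{-1/2}$ annihilates the second expression when $p=2$. It is the subject of the present paper. Their other theorem, on generalized kernels, is recalled in Section 4.

Three lines of proof are familiar. Terrell and Scott changed variables to the argument of the kernel and obtained a Lagrange expansion of the integrand from a contour integral; Hoffmann and Jones (2015) did likewise for shifted kernels. As written, that argument applies to analytic $f$ and $h$.

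A second proof is due to McKay (1993); see also Jones, McKay and Hu (1994), and the earlier bias formula of Hall (1990). We rely on the account of this work in Giné and Sang (2010b, Proposition 1). One first shows that an expansion exists, uniformly in $y$, by differentiating an inverse function $p+1$ times. One then obtains a second expansion by integrating against a test function, and compares the two.

Third, one may differentiate the kernel and collect terms, as Giné and Sang (2010a) do to fourth order for the square root law.

The proof given here needs no contour integral, no expansion of an inverse function, no test function and no smoothness of $K$. It uses only $p$ derivatives of $f$ and $h$. We subtract from $f$ a function that the estimator smooths without bias, and divide what is left by the argument of the kernel. This produces a problem of the same form, with $zK(z)$ in place of $K(z)$, and we repeat.

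Several ingredients are borrowed. The change of variables is that of Terrell and Scott. The consistency argument is Bochner's, as used by Parzen (1962). Repeated subtraction and division is a classical way to generate Bürmann series, and a similar recursion appears in Bleistein (1966). Our coefficient identity (A.5) is a form of the cancellation behind algebraic proofs of Lagrange inversion; see Gessel (2016) and Surya and Warnke (2023). What we contribute is their arrangement into an exact recursion for the bias. None of these works is needed to check the proof.

**2. Asymptotic Errors.** Fix $y$ and an integer $p\ge1$. Dependence on $n$ will be suppressed. Write

$$\varepsilon=h(y),\qquad z(x)=\frac{x-y}{h(x)},\qquad \mu_k=\int z^kK(z)\,dz .$$

We use the kernels of Terrell and Scott, with moments understood as Lebesgue integrals.

**Definition 1.** *An* order-$p$ kernel *is a function $K$ for which $(1+|z|^p)K$ and $K^2$ are integrable, $zK(z)\to0$ as $|z|\to\infty$, $\mu_0=1$, $\mu_k=0$ for $0<k<p$, and $\mu_p=\pm1$.*

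Since $h$ changes with $n$, we must say in what sense it is smooth.

**Definition 2.** *A sequence $v=v_n$ of measurable functions on a fixed neighborhood of $y$ belongs to $P_m$ if*

$$v(y+t)=Q(t)+t^mr(t),$$

*where $Q$ is a polynomial of degree at most $m$ with coefficients bounded in $n$, $r(0)=0$, and $\sup_n|r(t)|\to0$ as $t\to0$. The bandwidth is* regular *if it is differentiable on a fixed neighborhood of $y$ and $h'/\varepsilon\in P_{p-1}$.*

The usual bandwidth has a fixed shape, $h(x)=\lambda_ng(x)$. For $p\ge2$ it is regular whenever $g$ is $p$ times differentiable at $y$, by Taylor's theorem applied to $g'$. For $p=1$, regularity says that $g'$ is continuous at $y$. The definition also allows the shape to change with $n$.

For $\delta>0$, split the expectation into a near and a distant part:

$$E\hat f(y)=\int_{|x-y|\le\delta}\frac{K(z(x))}{h(x)}f(x)\,dx+\int_{|x-y|>\delta}\frac{K(z(x))}{h(x)}f(x)\,dx=N+D .$$

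**Theorem 1.** *Let $f$ and $h$ be $p$ times differentiable at $y$, let $h$ be regular, and let $\varepsilon\to0$. If $(1+|z|^p)K$ is integrable, then for every sufficiently small fixed $\delta$,*

$$N=\sum_{k=0}^p\frac{\mu_k}{k!}\,(h^kf)^{(k)}(y)+o(\varepsilon^p).\tag{2.1}$$

The theorem of Terrell and Scott follows on bounding the distant part.

**Theorem 2.** *Suppose in addition that $K$ is an order-$p$ kernel and that $z(x)$ is nondecreasing on the line. Then*

$$\operatorname{Var}\hat f(y)=\frac{f(y)\int K^2+o(1)}{nh(y)},\tag{2.2}$$

$$E\hat f(y)-f(y)=\frac{\mu_p}{p!}\,(h^pf)^{(p)}(y)+D+o(\varepsilon^p).\tag{2.3}$$

*Moreover $D=o(\varepsilon^p)$ under either of the following conditions:*

(a) *$|z|^{p+1}K(z)\to0$ as $|z|\to\infty$;*

(b) *$h$ is differentiable on the line, and $f(x)\le C\,[1-z(x)h'(x)]$ for some $C$ and all $x$ and $n$.*

Both theorems are proved in the Appendix. Since $\mu_p^2=1$, the leading terms are those of (1.2). We do not need $z(x)$ to map onto the line, and the usual condition $nh(y)\to\infty$ serves only to make (2.2) tend to zero.

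Condition (a) holds for every kernel with compact support or exponential tails. Condition (b) asks nothing more of the kernel, and for a fixed bandwidth it says that $f$ is bounded. Whether or not either holds, (2.3) shows that the formula of Terrell and Scott gives the whole bias, to within $o(\varepsilon^p)$, exactly when $D=o(\varepsilon^p)$.

**3. Examples.**

3.1. *The Need for the Conditions.* The original statement mentions neither regularity nor a bound on $D$. Each of the following examples meets its hypotheses and violates its bias formula. We take $y=0$, and let $\varepsilon$ decrease slowly enough that $n\varepsilon\to\infty$.

**Example 1** (A shape that changes too quickly). Let $f$ be normal, and let $K$ be uniform on $[-a,a]$ with $a=\sqrt3$, so that $p=2$. Choose a smooth nonconstant $\gamma\ge1$ with $|\gamma'|<1$ and $\gamma=1$ outside $(\frac12,1)$. Put $h(x)=\varepsilon\gamma(x/\varepsilon)$. Then $h\to0$ uniformly, $z(x)$ increases onto the line, and $D=0$ eventually. But

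$$E\hat f(0)\to\frac{f(0)}{2a}\int_{-a}^a\frac{dt}{\gamma(t)}<f(0),$$

so the estimator is not even asymptotically unbiased.

**Example 2** (A discontinuous derivative when $p=1$). Let $K(z)=\frac38|z-1|^{-1/4}$ on $[0,2]$, an order-1 kernel. Let $f$ be smooth and equal to $c>0$ near the origin. For $j\ge1$ put $\varepsilon_j=2^{-j}$ and $w_j=\varepsilon_j^{7/6}$. Let $\beta$ be a sum of continuous bumps with values in $[0,1]$, the $j$th supported on $[\varepsilon_j,\varepsilon_j(1+w_j)]$ and equal to one on its middle third. Define

$$x=u+\int_0^u\beta,\qquad g(x)=x/u,\qquad g(0)=1 .$$

The integral is $O(|u|^{13/6})$, so $g(x)=1+O(|x|^{7/6})$. Thus $g$ is differentiable everywhere and $g'(0)=0$. With $h=\varepsilon g$, the function $z=u/\varepsilon$ increases onto the line, $D=0$ eventually, and the formula predicts a bias of $o(\varepsilon)$. Yet for $\varepsilon=\varepsilon_j$,

$$E\hat f(0)=c\,[1+O(\varepsilon^{7/6})]\int K(z)[1+\beta(\varepsilon z)]\,dz\ \ge\ c\,[1+O(\varepsilon^{7/6})]\left(1+\tfrac18\varepsilon^{7/8}\right).$$

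**Example 3** (Distant observations). Let $p=2$ and $h\equiv\varepsilon$. For a small $c>0$, give $K$ the height $c4^{-j}$ on $\pm[2^j,2^j+2^{-j}]$ for each $j\ge1$. Add a multiple of a centered uniform density to make the mass and variance equal to one. This is a nonnegative order-2 kernel. Let $f$ be a smooth density with mass at least $cj^{-2}$ on each interval $[j,j+j4^{-j}]$. For $\varepsilon=j2^{-j}$ and $j>\delta$,

$$D\ge c^2j^{-2}4^{-j}/\varepsilon=c^2j^{-4}\varepsilon ,$$

so $D/\varepsilon^2\to\infty$.

3.2. *The Non-clipped Abramson Estimator.* Theorem 1 does not require monotonicity, so it also yields the nonlocality rate discovered by Terrell and Scott. Let $f$ be the standard normal density $\phi$, let $K$ be uniform on $[-1,1]$, and take $h=\lambda\phi^{-1/2}$ and $y=0$. The odd moments vanish and $h^2\phi$ is constant. Hence (2.1) with $p=4$ gives $N=\phi(0)+O(\lambda^4)$.

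For small $\lambda$, the distant points with $|z(x)|\le1$ are those with $|x|\ge b$, where $b$ is the larger positive root of $b\,\phi(b)^{1/2}=\lambda$. Taking logarithms gives $b^2\sim4\log(1/\lambda)$. The normal tail approximation then gives

$$D=\frac1\lambda\int_b^\infty\phi^{3/2}\sim\frac{2\phi(b)^{3/2}}{3b\lambda}=\frac{2\lambda^2}{3b^4}\sim\frac{\lambda^2}{24(\log\lambda)^2}.$$

This term dominates the bias. Hall, Hu and Marron (1995) treat such tail effects more generally.

**4. Discussion.** The power of $h$ falls under the derivative in (1.2) for a simple reason. Each division trades one factor of the bandwidth for one order of the Taylor expansion, and leaves the relevant coefficient unchanged. The approach of McKay gives expansions that are uniform in $y$ and valid in several variables; we have considered only one point and one variable.

Terrell and Scott's first theorem writes a Gâteaux differentiable estimator $\hat f(y)=\Psi(\hat F_n)$ as an average of generalized kernels. We have nothing to shorten there, since their argument is already immediate from the linearity of the derivative. The directions $\delta_{x_i}-\hat F_n$, where $\delta_x$ is a point mass, average to zero. Therefore the quantities $\Psi(\hat F_n)+D\Psi(\hat F_n)[\delta_{x_i}-\hat F_n]$ average to $\hat f(y)$.

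## APPENDIX

PROOF OF THEOREM 1. Take $y=0$ and put

$$g=h/\varepsilon,\qquad J=1-zh'=1-xg'/g,\qquad\text{so that}\qquad dz=J\,dx/h .$$

Write $[x^m]v$ for a Taylor coefficient at zero. The classes $P_m$ decrease with $m$ and are closed under sums and products. We have $f\in P_p$ and $g'\in P_{p-1}$, and integration gives $g\in P_p$. For $v\in P_m$ with $1\le m\le p$, define

$$Tv=v(0)\,g'+g\,\frac{v-v(0)}x ,$$

extending the quotient to $x=0$ by continuity. Then $Tv\in P_{m-1}$, so $T^kf\in P_{p-k}$.

Both $g$ and $J$ are $1+O(x)$, uniformly in $n$. Choose $I=[-\delta,\delta]$ so small that on $I$ they lie in $[\frac12,2]$ and $g',f,Tf,\dots,T^pf$ are uniformly bounded. On $I$ the function $z$ is increasing and Lipschitz, and $|x|\le2\varepsilon|z|$. In particular $z(I)\supset[-R,R]$, where $R=\delta/(2\varepsilon)\to\infty$.

*Consistency.* For integrable $L$, and $v\in P_0$ uniformly bounded on $I$, let

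$$S(L,v)=\int_I L(z)\,v(x)\,\frac{dx}{h(x)}=\int_{z(I)}L(z)\,\frac{v(x)}{J(x)}\,dz .$$

Thus $N=S(K,f)$. For fixed $z$ the corresponding $x$ tends to zero, so $v(x)/J(x)-v(0)\to0$ boundedly. By dominated convergence,

$$S(L,v)=v(0)\int L+o(1).\tag{A.1}$$

*Division.* Since $\varepsilon z=x/g$, the definition of $T$ can be rewritten as

$$v=v(0)\,J+\varepsilon z\,Tv .\tag{A.2}$$

Multiply by $L(z)/h$ and integrate over $I$:

$$S(L,v)=v(0)\int_{z(I)}L+\varepsilon\,S(zL,Tv).\tag{A.3}$$

Applying this $p$ times gives the exact formula

$$N=\sum_{k=0}^{p-1}\varepsilon^k\,T^kf(0)\int_{z(I)}z^kK\;+\;\varepsilon^p\,S(z^pK,T^pf).$$

Each integral in the sum differs from $\mu_k$ by at most $R^{k-p}\int_{|z|>R}|z^pK|=o(\varepsilon^{p-k})$. The last term is handled by (A.1). Hence

$$N=\sum_{k=0}^p\mu_k\,\varepsilon^k\,T^kf(0)+o(\varepsilon^p).\tag{A.4}$$

*The coefficients.* For $v\in P_m$ with $1\le m\le p$,

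$$g^{m-1}\,Tv=v(0)\,\frac{(g^m)'}m+\frac{g^m\,(v-v(0))}x .$$

The coefficients of $x^{m-1}$ in the two terms on the right are $v(0)[x^m]g^m$ and $[x^m]\big(g^m(v-v(0))\big)$. Adding them,

$$[x^{m-1}](g^{m-1}\,Tv)=[x^m](g^mv).\tag{A.5}$$

By $k$ applications, $T^kf(0)=[x^k](g^kf)$. Thus $\varepsilon^kT^kf(0)=(h^kf)^{(k)}(0)/k!$, and (A.4) is (2.1). ∎

PROOF OF THEOREM 2. Equation (2.3) is (2.1) with the moments of an order-$p$ kernel inserted.

By monotonicity, $|x|>\delta$ implies $|z|\ge R$. For such $x$,

$$\frac{|K(z)|}{h(x)}=\frac{|zK(z)|}{|x|}\le\eta:=\frac1\delta\sup_{|t|\ge R}|tK(t)|\to0 .$$

As $f$ is a density, $|D|\le\eta$. Under (a), $\eta=o(R^{-p})=o(\varepsilon^p)$. Under (b), $f/h\le Cz'$, so

$$|D|\le C\int_{|z|\ge R}|K|\le CR^{-p}\int_{|z|\ge R}|z^pK|=o(\varepsilon^p).$$

For the variance, let $Y=K(z(x_1))/h(x_1)$. Then $EY=N+D\to f(0)$, and by (A.1),

$$\varepsilon\,EY^2=S(K^2,f/g)+O(\varepsilon\eta^2)\to f(0)\int K^2 .$$

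Since $n\operatorname{Var}\hat f(0)=EY^2-(EY)^2$, this proves (2.2). ∎
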